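# Clear the Denominators: Short Proofs for the Noise Regimes of Diffusion Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** At large noise, the optimal denoiser of a bounded data distribution agrees with the linear denoiser of the matching Gaussian up to a second-order error. Dodson, Gao, Wang, Wang and Wan prove this by establishing smoothness of the posterior mean, matching Taylor coefficients, and controlling an integral remainder. We give a proof that takes no derivative: clear the denominators in the two definitions and subtract. This yields an exact formula for the error, and from it a bound valid at every point and every noise level. We also give short proofs of their theorems on posterior weights and Gaussian shell coverage. For the low-weight threshold, a single Gaussian tail replaces a union bound over $K$ neighbors and lowers the failure probability from $\delta$ to $\delta/K$.

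## 1 Introduction

The optimal denoiser of a finite training set behaves very differently at the two ends of the noise schedule. At small noise it essentially returns a training point, while at large noise it sees little more than the mean and covariance of the data. Locating these behaviors helps explain where a diffusion model can memorize.

Dodson et al. [1] develop this picture through three formal theorems in their main text. These concern posterior weights (Theorem 4.2 there), shell coverage (Theorem 4.8), and near-linear denoising at large noise (Theorem 4.11). We take the last as the main theorem, since it is the result their abstract announces as proved. Its proof has four steps:

1. Show by dominated convergence that the posterior mean is twice continuously differentiable in time.
2. Establish smoothness of the Gaussian denoiser.
3. Match two Taylor coefficients using the quotient rule.
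4. Apply Taylor's theorem with integral remainder.

**Our work.** We show that none of these steps is needed. The posterior mean $m$ is a quotient, but it also solves the linear equation $\mathbb E[(\boldsymbol X-m)L]=0$, where $L$ is the likelihood. The Gaussian denoiser solves a linear equation as well. The two equations visibly share their constant and first-order terms, and their difference is the theorem (Theorem 3.1). The proof uses only the exponential series and the continuity of averages over a compact set.

We also reprove the other two theorems at full strength. For the first half of Theorem 3.5, the arithmetic–geometric mean inequality gives a shorter argument and a stronger conclusion. For its second half and for Theorem 3.7, the ideas are those of [1] and we only condense them. No result of [1] is used in any proof.

**More related work.** The closest precursor of the large noise theorem is due to Wang and Vastola [2, Appendix D.8]. They compare the scores of a bounded point cloud and of its matching Gaussian by expanding each. Expansions at low signal-to-noise ratio are classical in information theory [3], as is the asymptotic linearity of the optimal estimator [4].

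Our two devices are also old. Studying a ratio through its linear estimating equation is the usual treatment of ratio estimators [5, Chapter 6]. Bounding a lognormal sum by its geometric mean is familiar from option pricing [6]. Our contribution is their use in these proofs.

## 2 Background

Let $\boldsymbol X\sim p$ be a random vector in $\mathbb R^d$, let $\boldsymbol Z\sim\mathcal N(0,I_d)$ be independent of it, and put $\boldsymbol X_\sigma=\boldsymbol X+\sigma\boldsymbol Z$ for $\sigma>0$. When $p$ has bounded support, we write $\mu$ and $\Sigma$ for its mean and covariance, and set $\boldsymbol Y:=\boldsymbol X-\mu$.

**Denoisers.** The optimal denoisers of $p$ and of $\mathcal N(\mu,\Sigma)$ are

$$
m_\sigma(x)=\frac{\mathbb E\big[\boldsymbol X e^{-\|x-\boldsymbol X\|^2/(2\sigma^2)}\big]}{\mathbb E\big[e^{-\|x-\boldsymbol X\|^2/(2\sigma^2)}\big]},
\qquad
m^G_\sigma(x)=\mu+\Sigma(\Sigma+\sigma^2I)^{-1}(x-\mu).
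$$

**Flow matching time.** For the observation $t\boldsymbol X+(1-t)\boldsymbol Z$ with $t\in(-1,1)$, they become

$$
\tilde m_t(x)=\frac{\mathbb E\big[\boldsymbol X e^{-\|x-t\boldsymbol X\|^2/(2(1-t)^2)}\big]}{\mathbb E\big[e^{-\|x-t\boldsymbol X\|^2/(2(1-t)^2)}\big]},
\qquad
\tilde m^G_t(x)=\mu+t\Sigma\big(t^2\Sigma+(1-t)^2I\big)^{-1}(x-t\mu).
\tag{1}
$$

Substituting $t=1/(1+\sigma)$, so that $1-t=t\sigma$, gives

$$
m_\sigma(x)=\tilde m_t(tx),\qquad m^G_\sigma(x)=\tilde m^G_t(tx).
\tag{2}
$$

**Posterior weights.** For a dataset $\mathcal D=\{x_1,\dots,x_N\}$, let

$$
w_i(x,\sigma):=\frac{e^{-\|x-x_i\|^2/(2\sigma^2)}}{\sum_{j=1}^N e^{-\|x-x_j\|^2/(2\sigma^2)}}.
$$

We write $d_{K\mathrm{NN}}(x)$ for the distance from $x$ to its $K$th nearest point of $\mathcal D$, so $d_{1\mathrm{NN}}(x_1)=0$. The standard normal distribution function is $F$.

**Gaussian shells.** Fix $c>0$ and let

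$$
\mathcal S:=\big\{z\in\mathbb R^d:\ d-2\sqrt{cd}\le\|z\|^2\le d+2\sqrt{cd}+2c\big\},
\qquad S_\sigma(x):=x+\sigma\mathcal S .
$$

Put $\Phi_{d,c}(s):=\mathbb P(\boldsymbol Z\in\mathcal S,\ \boldsymbol Z+se_1\in\mathcal S)$, where $e_1$ is the first coordinate vector. The chi-square tail bounds of Laurent and Massart [7, Lemma 1] say that $\boldsymbol Z$ violates each inequality defining $\mathcal S$ with probability at most $e^{-c}$. Thus

$$
\mathbb P(\boldsymbol Z\notin\mathcal S)\le 2e^{-c}.
\tag{3}
$$

This is the only result we quote, and it is used only for Theorem 3.7.

## 3 Analysis of the Noise Regimes

### 3.1 Large Noise Regime

Large noise corresponds to $t$ near $0$. The next statement contains both Theorem 4.11 of [1] and the stronger Theorem C.4 from which it is derived there (see Appendix A.1 for the proof).

**Theorem 3.1.** *Suppose $\mathrm{supp}(p)$ lies in the ball $B_R(0)$. There is a continuous map $\tilde H:\mathbb R^d\times(-1,1)\to\mathbb R^d$ such that*

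$$
\tilde m_t(x)=\tilde m_t^G(x)+t^2\tilde H(x,t).
$$

*Consequently, with the continuous map $H(x,\sigma):=\tilde H\big(\frac{x}{1+\sigma},\frac1{1+\sigma}\big)$,*

$$
m_\sigma(x)=m_\sigma^G(x)+H(x,\sigma)(1+\sigma)^{-2}\qquad(x\in\mathbb R^d,\ \sigma>0).
$$

*For each $\delta\in(0,1)$, the map $\tilde H$ is bounded on $\overline{B_R(0)}\times[-\delta,\delta]$, and $H$ is bounded on the set where $\|x\|\le R(1+\sigma)$ and $(1+\sigma)^{-1}\le\delta$.*

*Remark 3.2.* The map $H$ is bounded and continuous on all of $\overline{B_R(0)}\times(0,\infty)$. The theorem covers $\sigma\ge1$, and for $\sigma\le1$ it suffices that both denoisers lie within $2R$ of $\mu$.

The statement printed in [1] gives $[-\delta,\delta]$ as the range of the second argument of $H$. As the proof there shows, this interval refers to $t$. Continuity cannot extend to $\sigma=0$: for $p$ uniform on $\{-1,1\}$, the denoiser $\tanh(x/\sigma^2)$ has no limit at $(0,0)$.

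Because the proof gives a formula for the error, it also gives a bound whose constant does not depend on the dimension (see Appendix A.2).

**Corollary 3.3.** *If $\|\boldsymbol X-\mu\|\le\rho$ almost surely, then for all $x\in\mathbb R^d$ and $\sigma>0$,*

$$
\|m_\sigma(x)-m_\sigma^G(x)\|\le\frac{3\rho^3}{\sigma^2}\left(1+\frac{\|x-\mu\|^2}{\sigma^2}\right).
$$

*Remark 3.4.* At $t=0$, Eqn. (6) below gives

$$
\tilde H(x,0)=\tfrac12\,\mathbb E\big[\boldsymbol Y\big(\langle x,\boldsymbol Y\rangle^2-\|\boldsymbol Y\|^2\big)\big].
$$

So the order $t^2$ is exact unless all third central moments of $p$ vanish.

### 3.2 Posterior Weight and Shell Coverage

**Posterior weight.** Both thresholds of [1, Theorem 4.2] are values of one function. For $q\in(\frac12,1)$, $\delta\in(0,1)$ and $K\ge1$, set

$$
\ell_K:=\log\frac{Kq}{1-q}>0,\qquad \theta_K(z):=z+\sqrt{z^2+2\ell_K}.
$$

The constants of [1] are $a_{K,\delta,q}=\theta_K\big(F^{-1}(\delta/K)\big)$ and $b_{\delta,q}=\theta_N\big(F^{-1}(1-\delta/N)\big)$.

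**Theorem 3.5.** *Let $N\ge2$ and write $w_1=w_1(x_1+\sigma\boldsymbol Z,\sigma)$.*

1. *If $\sigma\ge d_{(K+1)\mathrm{NN}}(x_1)/a_{K,\delta,q}$ for some $1\le K<N$, then $w_1\le q$ with probability at least $1-\delta/K$.*
2. *If $\sigma\le d_{2\mathrm{NN}}(x_1)/b_{\delta,q}$, then $w_1\ge q$ with probability at least $1-\delta$.*

The proof is in Appendix B.1. Choosing the best $K$ and weakening $\delta/K$ to $\delta$ recovers the statement in [1].

*Remark 3.6.* The proof of part 1 works with $\theta_K(z)$ for any $z\le0$, with failure probability at most $F(z)$. For $\delta\le\frac12$, confidence $1-\delta$ therefore requires only $\sigma\ge d_{(K+1)\mathrm{NN}}(x_1)/\theta_K(F^{-1}(\delta))$. For $K=999$, $\delta=0.05$ and $q=0.6$, this raises the denominator from about $1.6$ to about $2.5$.

**Gaussian shell coverage.** The last result is [1, Theorem 4.8]. It estimates how often a noisy test point falls in the shell of a training point (see Appendix B.2).

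**Theorem 3.7.** *Let $\boldsymbol X,\boldsymbol X',\boldsymbol X_1,\dots,\boldsymbol X_N$ be i.i.d. with any law $p$, independent of $\boldsymbol Z$. Take $\mathcal D=\{\boldsymbol X_i\}_{i=1}^N$ and $\mathcal U_\sigma=\bigcup_iS_\sigma(\boldsymbol X_i)$. Then*

$$
\mathbb E\,\Phi_{d,c}\!\left(\frac{d_{1\mathrm{NN}}(\boldsymbol X)}{\sigma}\right)
\le\mathbb P(\boldsymbol X_\sigma\in\mathcal U_\sigma)
\le2e^{-c}+N\,\mathbb E\,\Phi_{d,c}\!\left(\frac{\|\boldsymbol X-\boldsymbol X'\|}{\sigma}\right).
$$

## 4 Discussion

The proof shows directly why two moments govern denoising at large noise. In the equation $\mathbb E[(\boldsymbol X-m)L]=0$, the constant term of the likelihood produces $\mu$ and its linear term produces $\Sigma$. Every other term carries a factor $t^2$. As in [1], the statement concerns the optimal denoiser, and how closely a trained network follows it is a separate question.

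## A The Denoiser at Large Noise

### A.1 Proof of Theorem 3.1

*Proof.* Write $m=\tilde m_t(x)$ and $g=\tilde m_t^G(x)$, and put

$$
\varepsilon:=\frac{t}{1-t},\qquad v:=\frac{x-t\mu}{1-t}.
$$

Then $(x-t\boldsymbol X)/(1-t)=v-\varepsilon\boldsymbol Y$. Clearing the denominators in Eqn. (1) and cancelling the factor $e^{-\|v\|^2/2}$ gives

$$
\mathbb E\Big[(\boldsymbol X-m)\,e^{\varepsilon\langle v,\boldsymbol Y\rangle-\varepsilon^2\|\boldsymbol Y\|^2/2}\Big]=0,
\qquad
(I+\varepsilon^2\Sigma)(g-\mu)=\varepsilon\Sigma v.
\tag{4}
$$

The exponential equals $1+\varepsilon\langle v,\boldsymbol Y\rangle+\varepsilon^2\psi$, where

$$
\psi:=-\frac{\|\boldsymbol Y\|^2}{2}+\sum_{k\ge2}\frac{\varepsilon^{k-2}}{k!}\Big(\langle v,\boldsymbol Y\rangle-\frac{\varepsilon}{2}\|\boldsymbol Y\|^2\Big)^k
$$

is a continuous function of $(v,\varepsilon,\boldsymbol Y)$. Since $\mathbb E\boldsymbol Y=0$, we have $\mathbb E[(\boldsymbol X-m)\langle v,\boldsymbol Y\rangle]=\Sigma v$. So Eqn. (4) reads

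$$
m-\mu=\varepsilon\Sigma v+\varepsilon^2\,\mathbb E[(\boldsymbol X-m)\psi],
\qquad
g-\mu=\varepsilon\Sigma v-\varepsilon^2\,\Sigma(g-\mu).
\tag{5}
$$

Subtracting gives $m-g=t^2\tilde H(x,t)$ with

$$
\tilde H(x,t):=\frac{\mathbb E[(\boldsymbol X-m)\psi]+\Sigma(g-\mu)}{(1-t)^2}.
\tag{6}
$$

Averaging a jointly continuous function over the compact set $\mathrm{supp}(p)$ gives a continuous function of the remaining variables, by uniform continuity on compact sets. Hence $m$, whose denominator is positive, is continuous in $(x,t)$, and then so is $\mathbb E[(\boldsymbol X-m)\psi]$. The map $g$ is continuous by its formula. Thus $\tilde H$ is continuous on $\mathbb R^d\times(-1,1)$, and so bounded on compact subsets. The claims about $H$ follow from Eqn. (2). $\square$

### A.2 Proof of Corollary 3.3

*Proof.* Apply Eqn. (5) at the point $tx$ with $t=1/(1+\sigma)$. Then $m=m_\sigma(x)$, $g=m^G_\sigma(x)$, $\varepsilon=1/\sigma$ and $v=(x-\mu)/\sigma$. We have $\|\Sigma\|\le\rho^2$, and $\|m-\mu\|\le\rho$ because $m$ is a weighted average of $\boldsymbol X$.

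Put $s:=\varepsilon\rho\|v\|$. We claim that

$$
\|m-\mu-\varepsilon\Sigma v\|\le 2\rho s^2+\varepsilon^2\rho^3.
$$

If $s>1$, the left side is at most $\rho+\rho s\le2\rho s^2$. If $s\le1$, let $\alpha=\varepsilon\langle v,\boldsymbol Y\rangle$ and $\beta=\varepsilon^2\|\boldsymbol Y\|^2/2$. Then $|\alpha|\le s\le1$ and

$$
-\beta\le \varepsilon^2\psi=e^{\alpha-\beta}-1-\alpha\le e^\alpha-1-\alpha\le\alpha^2 .
$$

The claim now follows from Eqn. (5) and $\|\boldsymbol X-m\|\le2\rho$.

Each eigenvalue $\lambda$ of $\Sigma$ satisfies $\varepsilon\lambda/(1+\varepsilon^2\lambda)\le\sqrt\lambda/2\le\rho/2$. So Eqn. (4) gives $\|g-\mu\|\le\rho\|v\|/2$, and Eqn. (5) gives $\|g-\mu-\varepsilon\Sigma v\|\le\varepsilon^2\rho^3\|v\|/2$. Adding the two estimates,

$$
\|m-g\|\le\varepsilon^2\rho^3\big(1+\tfrac12\|v\|+2\|v\|^2\big)\le3\varepsilon^2\rho^3\big(1+\|v\|^2\big).\qquad\square
$$

## B Posterior Concentration and Coverage

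### B.1 Proof of Theorem 3.5

*Proof.* Put $u_j=(x_j-x_1)/\sigma$, labelled so that $\|u_2\|\le\dots\le\|u_N\|$. Then

$$
\frac{1-w_1}{w_1}=\sum_{j=2}^N e^{\langle\boldsymbol Z,u_j\rangle-\|u_j\|^2/2}.
\tag{7}
$$

The quadratic $s^2/2-zs-\ell_K$ has one negative root and the positive root $\theta_K(z)$. It is therefore nonpositive on $[0,\theta_K(z)]$ and nonnegative on $[\theta_K(z),\infty)$.

*Part 1.* Let $z=F^{-1}(\delta/K)$ and $s=\|u_{K+1}\|\le\theta_K(z)$, and let $\bar u$ be the average of $u_2,\dots,u_{K+1}$. By the arithmetic–geometric mean inequality applied to its first $K$ terms, the sum in Eqn. (7) is at least $Ke^{\langle\boldsymbol Z,\bar u\rangle-s^2/2}$. If $w_1>q$, the sum is less than $(1-q)/q=Ke^{-\ell_K}$, so

$$
\langle\boldsymbol Z,\bar u\rangle<s^2/2-\ell_K\le zs\le z\|\bar u\|.
$$

The last step holds because $\|\bar u\|=s$ when $K=1$, while $z<0$ and $\|\bar u\|\le s$ when $K\ge2$. The event $\langle\boldsymbol Z,\bar u\rangle<z\|\bar u\|$ is empty if $\bar u=0$, and otherwise has probability $F(z)=\delta/K$.

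*Part 2.* Let $z=F^{-1}(1-\delta/N)$, so that $\|u_j\|\ge\theta_N(z)>0$ for all $j\ge2$. If $w_1<q$, the sum in Eqn. (7) exceeds $Ne^{-\ell_N}$, so some term exceeds $e^{-\ell_N}$. For that $j$,

$$
\langle\boldsymbol Z,u_j\rangle>\|u_j\|^2/2-\ell_N\ge z\|u_j\|.
$$

Each of the $N-1$ events $\langle\boldsymbol Z,u_j\rangle>z\|u_j\|$ has probability $\delta/N$, so their union has probability less than $\delta$. $\square$

### B.2 Proof of Theorem 3.7

*Proof.* Condition on $\boldsymbol X,\boldsymbol X_1,\dots,\boldsymbol X_N$, and let

$$
A_i:=\big\{\boldsymbol Z\in\mathcal S,\ \boldsymbol Z+(\boldsymbol X-\boldsymbol X_i)/\sigma\in\mathcal S\big\}.
$$

By rotation invariance, $A_i$ has conditional probability $\Phi_{d,c}(\|\boldsymbol X-\boldsymbol X_i\|/\sigma)$. For every $i$,

$$
A_i\subset\{\boldsymbol X_\sigma\in\mathcal U_\sigma\}\subset\{\boldsymbol Z\notin\mathcal S\}\cup\bigcup_{j=1}^NA_j .
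$$

On the left, choose $\boldsymbol X_i$ nearest to $\boldsymbol X$. On the right, use Eqn. (3) and a union bound. Taking expectations gives both inequalities. $\square$
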